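\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{question}[thm]{Question}

\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\ax}[1]{\textup{(\textsc{#1})}}

\begin{document}

\title{Quantifier Exchange and the Measurable Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper derives measures for majorities from the \emph{exchange law}: if everyone likes most people, then someone is liked by most people. Consider an upward closed family of events that is atomless, is continuous from below, and has only boundedly many pairwise disjoint members. Such a family is shown to satisfy the law if and only if it consists of the events exceeding a fixed threshold under a countably additive probability measure. The measure and threshold are unique, and no additivity or cancellation axiom is assumed. For finite electorates obeying Suppes's elementary axioms, the law yields measurability up to an error that tends to zero with the largest Shapley--Shubik index, uniformly in the number of voters. If no voter in such an electorate outweighs $k$ others, it yields a weighted majority rule up to a number of votes depending only on $k$. Examples show that the finite conclusions cannot be made exact, and that they fail without a limit on individual power.
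\end{abstract}

\maketitle

\section{Introduction}

Which principles about \emph{most} commit a reasoner to a measure? \citet{Suppes} proposed a short list of axioms for \emph{more likely than not}. \citet{MPa} showed that the list is insufficient, and that a finite family of majorities is measurable exactly when it satisfies an infinite scheme, \emph{coherence}. They asked whether one axiom could replace the scheme. In their language of one-place predicates, no finite set of axioms can \citep{MPb}.

This paper takes up the question with a transitive verb. Consider the inference
\begin{quotation}
\emph{Everyone likes most people. Therefore, someone is liked by most people.}
\end{quotation}
We call it the \emph{exchange law}. It holds whenever ``most'' comes from a measure, by Fubini's theorem. It mentions no numbers, no sequences of sets, and no comparison of one set with another. We show that, when no individual is powerful, this one inference can take over the work of coherence.

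Our first result, Theorem~\ref{thm:main}, is exact. Suppose that ``most'' is monotone, continuous from below, and atomless, and that it holds of only boundedly many disjoint sets. Then the exchange law holds if and only if ``most'' means ``of probability greater than $t$,'' for a unique countably additive probability and a unique $t$. Two elementary axioms fix $t=\frac12$. This gives, for atomless spaces, a representation theorem of the kind Suppes sought, with a short list of axioms on a unary primitive. The classical theorems of \citet{Savage} and \citet{Villegas} assume a qualitative form of additivity. Here additivity is a conclusion.

Our other results concern finite electorates that satisfy Suppes's axioms and the exchange law. Such an electorate is approximately measurable as soon as every voter has a small power index (Corollary~\ref{cor:shapley}). If no voter outweighs $k$ others, it is a weighted majority up to a bounded number of votes, however large it is (Theorem~\ref{thm:may}).

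Section~\ref{sec:frames} introduces the law. Sections~\ref{sec:atomless} and~\ref{sec:finite} state the atomless and finite results, and Section~\ref{sec:limits} examines their limits and their relation to earlier work. The appendices contain the theorems we quote and the longer proofs.

\section{Frames \& the Exchange Law}\label{sec:frames}

A \term{frame} is a triple $(W,\Sigma,\M)$, where $\Sigma$ is a $\sigma$-algebra on a set $W$ of \term{voters}, and $\M\subseteq\Sigma$ contains $W$, omits $\varnothing$, and is closed under supersets in $\Sigma$. Unlike \citet{MPa}, we allow infinite $W$ and build monotonicity into the definition. In a \term{finite} frame, $W$ is finite and $\Sigma=2^W$. All sets of voters below belong to $\Sigma$, and we identify sets with their indicator functions. Put
\[
\HH=\{A: A\notin\M\text{ and }A^c\notin\M\},\qquad \LL=\{A: A^c\notin\M\}.
\]
The members of $\HH$ are the \term{ties}, and $(W,\Sigma,\LL)$ is the \term{dual} frame. A frame is \term{proper} if no two members of $\M$ are disjoint. In that case $\LL=\M\cup\HH$.

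A \term{Suppes frame} is a finite proper frame in which every strict superset of a tie belongs to $\M$. The last requirement is Suppes's Axiom~4. A finite frame is \term{measurable} if $\M=\{A:\mu(A)>\frac12\}$ for a probability measure $\mu$ with positive rational weights.

For $R\subseteq W\times W$, call $R_x=\{y:(x,y)\in R\}$ a \term{row} and $R^y=\{x:(x,y)\in R\}$ a \term{column}.

\begin{defn}[Exchange]
A frame satisfies the \term{exchange law} if:
\begin{itemize}
\item[\ax{e}] For every $R\in\Sigma\otimes\Sigma$, if every row of $R$ belongs to $\M$, then some column of $R$ belongs to $\M$.
\end{itemize}
In quantifier notation, this reads $\forall x\,\mathsf{M}y\,R(x,y)\to\exists y\,\mathsf{M}x\,R(x,y)$.
\end{defn}

\begin{lem}\label{lem:dual}
A frame satisfies \ax{e} if and only if its dual does.
\end{lem}

Indeed, let $R^*=\{(y,x):(x,y)\notin R\}$. Its rows are the complements of the columns of $R$, and its columns are the complements of the rows of $R$. So $R$ violates \ax{e} for $\LL$ exactly when $R^*$ violates it for $\M$.

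\begin{exa}[Thresholds]\label{exa:threshold}
Let $\M=\{A:\mu(A)>t\}$, where $\mu$ is a countably additive probability and $0<t<1$. If every row of $R$ has measure above $t$, then $(\mu\times\mu)(R)>t$, so some column has measure above $t$. Thus \ax{e} holds.
\end{exa}

\begin{exa}[A Bonus for Landslides]\label{exa:districts}
Let $W$ consist of three districts, which are either unit intervals or finite sets of a common size divisible by five. Let $x_i(A)$ be the share of district $i$ held by $A$, minus $\frac12$. Put $A\in\M$ when
\[
\sum_{i=1}^3\bigl(x_i(A)+2x_i(A)^3\bigr)>0.
\]
Cut each district into fifths. The union of district $i$ with the $j$th fifth of each other district belongs to $\M$. Every voter lies in seven of these fifteen sets. So under any probability measure, some member of $\M$ has measure at most $\frac7{15}$.
\end{exa}

\section{Exchange and Majority Measures}\label{sec:atomless}

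Call a set $N$ \term{negligible} if $A\setminus N\in\M$ whenever $A\in\M$. We use three structural conditions.
\begin{itemize}
\item[\ax{a}] \emph{Atomlessness.} There is a measurable $\xi:W\to(0,1)$ such that every fiber $\xi^{-1}(u)$ is negligible.
\item[\ax{b}] \emph{Boundedness.} For some integer $q$, no $q$ members of $\M$ are pairwise disjoint.
\item[\ax{c}] \emph{Continuity.} If $A_1\subseteq A_2\subseteq\cdots$ and $\bigcup_jA_j\in\M$, then some $A_j\in\M$.
\end{itemize}
On the Borel sets of an interval, \ax{a} says just that no single voter is ever decisive. Condition \ax{b} holds in every proper frame. Condition \ax{c} is a unary version of the monotone continuity of \citet{Villegas}.

\begin{thm}\label{thm:main}
The following are equivalent for a frame $(W,\Sigma,\M)$:
\begin{enumerate}
\item The frame satisfies \ax{a}, \ax{b}, \ax{c}, and the exchange law.
\item There are an atomless countably additive probability measure $\mu$ on $\Sigma$ and a number $0<t<1$ such that $\M=\{A:\mu(A)>t\}$.
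\end{enumerate}
The measure $\mu$ and the threshold $t$ are unique.
\end{thm}

If $\M$ is read as the family of propositions that an agent believes, (2) is the Lockean thesis that belief is probability above a threshold.

Here is the idea of the proof. A theorem of Borsuk--Ulam type divides $W$ into many cells on which $\M$ is cyclically symmetric. Symmetry forces a sharp threshold $t$: a random union of cells is very likely to be in $\M$ at densities above $t$, and very unlikely at densities below $t$. If no measure gave every member of $\M$ mass at least $t$, the minimax theorem would supply a random member of $\M$ containing each voter with probability less than $t$. Take independent samples of this member as rows. The columns are then random unions of cells of density less than $t$, and \ax{e} fails.

For strict majorities we add Suppes's Axiom~4, adjusted for negligible sets. A frame is \term{responsive} if $B\in\M$ whenever $B$ includes a tie $A$ and $B\setminus A$ is not negligible.

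\begin{cor}\label{cor:half}
A frame has the form $\M=\{A:\mu(A)>\frac12\}$, for an atomless countably additive probability $\mu$, if and only if it is proper and responsive and satisfies \ax{a}, \ax{c}, and \ax{e}.
\end{cor}

In particular, these axioms imply every instance of coherence on every finite partition into non-negligible cells. Conversely, every finite measurable frame is induced by such a partition of the unit interval.

The continuum version of Example~\ref{exa:districts} satisfies all the axioms of Corollary~\ref{cor:half} except \ax{e}, so the exchange law cannot be omitted. Nor can \ax{b} be omitted from Theorem~\ref{thm:main}. The nonmeager Borel subsets of $(0,1)$ violate \ax{b}, yet satisfy \ax{a}, \ax{c}, and, by the Kuratowski--Ulam theorem, \ax{e}.

\section{Exchange in Finite Electorates}\label{sec:finite}

\begin{defn}
A finite frame is \term{$\gamma$-measurable} if some probability measure $\mu$ satisfies $\mu(A)\geq\frac12-\gamma$ for all $A\in\M$, and $\mu(A)\leq\frac12+\gamma$ for all $A\notin\M$.
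\end{defn}

Let $h(s)$ be the probability that a random set belongs to $\M$, when it contains each voter independently with probability $s$. The conclusion of Condorcet's jury theorem is that $h(s)$ is close to $1$ for $s>\frac12$. The exchange law converts this information about typical sets into a measure that works for all sets.

\begin{thm}\label{thm:jury}
There is an absolute constant $C$ such that, for every $0<\eps<\frac12$, every finite proper frame satisfying \ax{e} and $h(\frac12+\eps)\geq1-\eps$ is $C\eps$-measurable.
\end{thm}

The \term{Shapley--Shubik index} of a voter is the probability that, in a uniformly random ordering of $W$, she completes the shortest initial segment belonging to $\M$.

\begin{cor}\label{cor:shapley}
For every $\gamma>0$ there is $\delta>0$ such that every Suppes frame satisfying \ax{e}, with all Shapley--Shubik indices at most $\delta$, is $\gamma$-measurable.
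\end{cor}

\subsection{A May-type theorem for unequal voters}

\citet{May} requires that any voter can stand in for any other. We relax this as follows.

\begin{defn}
A finite frame is \term{$k$-egalitarian} if $(A\setminus\{z\})\cup S\in\M$ whenever $z\in A\in\M$, $S\subseteq A^c$, and $|S|=k$. The \term{margin} of a set $A$ is
\[
m(A)=\begin{cases}\min\{|Z|:A\setminus Z\notin\M\}&\text{if }A\in\M,\\
1-\min\{|Z|:A\cup Z\in\M\}&\text{if }A\notin\M.\end{cases}
\]
\end{defn}

Thus $A\in\M$ exactly when $m(A)\geq1$, and the margin records how many votes must change to alter the verdict. The case $k=1$ is May's symmetry condition.

\begin{thm}\label{thm:may}
For every $k\geq1$ there are constants $C_k$ and $r_k$ with the following property. Every $k$-egalitarian Suppes frame on $n$ voters that satisfies \ax{e} is $(C_k/n)$-measurable. Moreover, some measurable frame on the same voters agrees with it on every set $A$ with $|m(A)|>r_k$.
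\end{thm}

The finite frames of Example~\ref{exa:districts} are $3$-egalitarian Suppes frames with all indices equal to $1/n$. They are not $\gamma$-measurable for any $\gamma<\frac1{30}$. So here too the exchange law is essential.

\section{Limits of the Exchange Law}\label{sec:limits}

\subsection{The finite results cannot be exact}

The \emph{oddly even} frames of \citet{MPa} have $W=\{1,\ldots,4j+2\}$, with $j\geq1$. A set is in $\M$ if it has more than $2j+1$ members, or has exactly $2j+1$ members and an even sum. Since the sum of $W$ is odd, these frames are proper and have no ties. They are also $2$-egalitarian.

\begin{prop}\label{prop:oddly}
Every oddly even frame satisfies \ax{e}, although it is not measurable.
\end{prop}

\begin{proof}
In a violation of \ax{e}, rows have at least $2j+1$ members and columns have at most $2j+1$. So all have exactly $2j+1$. Then $\sum_{(x,y)\in R}y$ is even when computed by rows and odd when computed by columns.

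Non-measurability is due to \citet{MPa}. To see it, note that $2j$-element subsets of $\{3,\ldots,4j+2\}$ have sums of both parities. Adjoining $1$ or $2$ to them forces both $\mu(1)>\mu(2)$ and $\mu(2)>\mu(1)$.
\end{proof}

\subsection{Individual power must be limited}

\begin{prop}\label{prop:chair}
For every $\eta>0$ there is a Suppes frame, without ties and satisfying \ax{e}, such that every probability measure gives some member of $\M$ mass at most $\eta$.
\end{prop}

The construction uses one powerful voter. We leave open how the error depends on individual power between the two extremes.

\begin{question}
Can $\delta$ in Corollary~\ref{cor:shapley} be taken proportional to $\gamma$?
\end{question}

\subsection{Comparison with other representation theorems}

The closest predecessor of Theorem~\ref{thm:main} is due to \citet{EN}. Under continuity assumptions, they characterize nonatomic weighted majority games by completeness of the desirability relation on coalitions. That is a cancellation condition: it forbids $A+B=C+D$ with $A,B\in\M$ and $C,D\notin\M$. For finite games satisfying this condition, \citet{EH} obtain approximate weights with error at most $(\log_2d+2)/n_{\min}$, when the voters form $d$ classes of interchangeable members, each of size at least $n_{\min}$. Our results assume no cancellation, and the oddly even frames show that \ax{e} does not imply it in finite frames. Our finite bounds also do not require any two voters to be interchangeable.

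Laws relating rows to columns have been studied in other forms. \citet{West} classifies the quantifiers that commute with themselves, a property that ordinary majority lacks. \citet{MoPi} derive additive representations from orderings of matrices that respect orderings of their rows and columns. We have only a yes-or-no verdict on each set.

As to methods, our use of Dold's theorem follows \citet{BSS} and the necklace splitting of \citet{Alon}. Linear programming duality was used to connect weighted majority with jury theorems by \citet{HKM}.

\section{Conclusion}

Coherence needs sequences of every length. The exchange law lets the electorate index its own sequences, and uses the electorate's own notion of majority to count their terms. For atomless, bounded, continuous frames, this determines a probability measure and a threshold. For Suppes frames without powerful voters it yields an approximate measure, and for $k$-egalitarian ones only a bounded number of votes remain in doubt.

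\appendix

\section{Technical Preliminaries}

Besides the minimax theorem, Ramsey's theorem, and standard measure theory, we use four published results.

\begin{thm}[\citealt{Dold}]\label{dold}
Let $p$ be prime and $d\geq1$. There is no continuous equivariant map from a $(d-1)$-connected free $\Z_p$-complex to the sphere $S^{d-1}$ with a free orthogonal $\Z_p$-action.
\end{thm}

\begin{thm}[{\citealt[Theorem 2.1]{FK}}]\label{fk}
There is an absolute constant $c$ with the following property. Suppose that a finite frame on $n\geq2$ voters is invariant under a transitive permutation group, and let $0<\eta<\frac12$. If $h(s)>\eta$ and $s+c\log(1/(2\eta))/\log n\leq s'\leq1$, then $h(s')>1-\eta$.
\end{thm}

\begin{thm}[\citealt{Kalai}]\label{kalai}
For all $\frac12<s<1$ and $\eta>0$ there is $\delta>0$ such that every finite proper frame without ties, with all Shapley--Shubik indices at most $\delta$, has $h(s)\geq1-\eta$.
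\end{thm}

\begin{thm}[{\citealt[Theorem 4.1]{KR}}]\label{kr}
Let $\nu$ be a real function on a finite algebra of sets. Suppose that $\nu(\varnothing)=0$ and that $|\nu(A\cup B)-\nu(A)-\nu(B)|\leq\Delta$ for all disjoint $A,B$. Then some signed measure $\lambda$ satisfies $|\lambda(A)-\nu(A)|\leq45\Delta$ for all $A$.
\end{thm}

If $\nu\geq0$, the negative part of $\lambda$ has mass at most $45\Delta$. Discarding it gives a \emph{nonnegative} measure within $90\Delta$ of $\nu$. We use the theorem in this form.

\section{Proofs}

\subsection{Two lemmas on finite algebras}

Let $P$ be a finite indexed partition of $W$, possibly with empty cells. Let $Y_s$ be the union of a random family of cells, each chosen independently with probability $s$. Put $h_P(s)=\Pr(Y_s\in\M)$. This function is nondecreasing, and the corresponding function for the dual frame is $1-h_P(1-s)$.

\begin{lem}[Sampling]\label{lem:sampling}
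Assume \ax{e}. Let $\A\subseteq\Sigma$ be a finite algebra with $K$ atoms, and suppose that $K\,h_P(s)<1$ for some $P$. Then some probability measure $\mu$ on $\A$ satisfies $\mu(A)\geq s$ for all $A\in\M\cap\A$.
\end{lem}

\begin{proof}
Suppose not. By the minimax theorem, there is a distribution on $\M\cap\A$ under which each atom is included with probability less than $s$. For each cell $X$ of $P$, draw $A_X$ independently from this distribution, and put
\[
R=\bigcup_{X\in P}X\times A_X.
\]
Every row of $R$ is in $\M$. The column $R^y$ depends only on the atom containing $y$, and it is distributed as $Y_{s'}$ for some $s'<s$. So the probability that some column is in $\M$ is at most $K\,h_P(s)<1$. Some outcome therefore violates \ax{e}.
\end{proof}

The second lemma is a Neyman--Pearson argument.

\begin{lem}[Comparison]\label{lem:comparison}
Let $\mu,\mu'$ be probability measures on a finite algebra, and let $a<s\leq s'$ with $s<1$. Suppose that every atom has $\mu$-measure at most $a$, and that $\mu(A)<s$ implies $\mu'(A)\leq s'$. Then for all $A$,
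\[
|\mu'(A)-\mu(A)|\leq\frac{s'-s+a}{\min\{s-a,\,1-s\}}.
\]
\end{lem}

\begin{proof}
List the $\mu$-null atoms first, and then the others by decreasing ratio $\mu'/\mu$. Let $I$ be the union of the longest initial segment with $u=\mu(I)<s$. Then $u\geq s-a$, so $\mu'(I)-u\leq\beta$, where $\beta=s'-s+a$. Let $\rho$ be the ratio at the next atom. The signed measure $\mu'-\rho\mu$ attains its maximum at $I$. Hence for all $A$,
\[
\mu'(A)-\mu(A)\leq\beta+(\rho-1)(\mu(A)-u).
\]
Taking $A=\varnothing$ and $A=W$ gives $(\rho-1)u\leq\beta$ and $(1-\rho)(1-u)\leq\beta$. So the right side is at most $\beta/u$ when $\rho\geq1$, and at most $\beta/(1-u)$ when $\rho<1$. Applying this bound to $A$ and to $A^c$ finishes the proof.
\end{proof}

\subsection{Cyclically symmetric partitions}

Assume \ax{a} and \ax{c}, and fix $\xi$ as in \ax{a}. For finite $F\subseteq[0,1]$, let $N_\eta(F)$ be the set of $w$ such that $\xi(w)$ is at distance less than $\eta$ from $F$. As $\eta\downarrow0$, these sets decrease to the negligible set $\xi^{-1}(F)$. By \ax{c},
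\begin{equation}\label{eq:robust}
\text{if }A\in\M,\text{ then }A\setminus N_\eta(F)\in\M\text{ for some }\eta>0.
\end{equation}

\begin{lem}\label{lem:cyclic}
For every prime $p$ there is a partition $(X_g)_{g\in\Z_p}$ of $W$ such that the family $\{S\subseteq\Z_p:\bigcup_{g\in S}X_g\in\M\}$ is invariant under translation.
\end{lem}

\begin{proof}
Put $N=2^p-1$ and $d=N(p-1)$. Let $E$ be the join of $d+1$ copies of the discrete space $\Z_p$, with its Euclidean metric. A point $e\in E$ consists of numbers $s_0,\ldots,s_d\geq0$ with sum $1$, and a label $g_j\in\Z_p$ for each $j$ with $s_j>0$. The complex $E$ is $(d-1)$-connected, and $\Z_p$ acts freely on it by translating all labels.

Given $e$, cut $(0,1]$ into consecutive half-open intervals of lengths $s_0,\ldots,s_d$, carrying these labels. For $S\subseteq\Z_p$, let $X_S(e)$ be the preimage under $\xi$ of the intervals with labels in $S$. Then $X_S(g\cdot e)=X_{S-g}(e)$.

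The set $U_S=\{e:X_S(e)\in\M\}$ is open. Indeed, let $e\in U_S$, let $F$ be its set of endpoints, and take $\eta$ from \eqref{eq:robust} for $A=X_S(e)$. For $e'$ close to $e$, the endpoints move by less than $\eta$, and the nonempty intervals of $e$ keep their labels. So $X_S(e')\supseteq X_S(e)\setminus N_\eta(F)$, and $e'\in U_S$.

For each of the $N$ sets $S\neq\Z_p$, the closed set $E\setminus U_S$ is nonempty. Let $f_S(e)$ be the distance from $e$ to it, so that $f_S(e)>0$ exactly when $e\in U_S$. These functions form a continuous map $f:E\to\mathbb{R}^N$.

We claim that $f$ is constant on some orbit. Otherwise, subtract from the tuple $(f(g\cdot e))_{g\in\Z_p}$ its mean, and normalize. This gives an equivariant map from $E$ to the unit sphere of the $d$-dimensional space
\[
\Bigl\{(v_g)\in(\mathbb{R}^N)^{\Z_p}:\sum_gv_g=0\Bigr\}.
\]
Cyclic shifts act freely on that sphere because $p$ is prime. This contradicts Theorem~\ref{dold}.

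Take $e$ in an orbit on which $f$ is constant. Whether $X_{S-g}(e)\in\M$ does not depend on $g$, so the cells $X_g=X_{\{g\}}(e)$ are as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (2). Example~\ref{exa:threshold} gives \ax{e}, countable additivity gives \ax{c}, and $t>0$ gives \ax{b}. An atomless probability space carries a uniformly distributed random variable, which gives \ax{a}.

Now assume (1).

\medskip\noindent\emph{Step 1: the threshold.}
For each prime $p$, let $P_p$ be the partition from Lemma~\ref{lem:cyclic}, and write $h_p=h_{P_p}$. Choose $t_p$ with $h_p(t_p)=\frac12$. Pass to a sequence of primes along which $t_p$ converges, say to $t$. By Theorem~\ref{fk},
\begin{equation}\label{eq:sharp}
h_p(s)\to0\quad\text{for }s<t,\qquad h_p(s)\to1\quad\text{for }s>t.
\end{equation}
Take $q$ from \ax{b}, and color the cells independently and uniformly with $q$ colors. The union of each color class is distributed as $Y_{1/q}$, and at least one of these unions is outside $\M$. So $h_p(1/q)\leq1-1/q$, and therefore $t\geq1/q>0$.

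\medskip\noindent\emph{Step 2: two finitely additive measures.}
By \eqref{eq:sharp}, Lemma~\ref{lem:sampling} applies to every finite subalgebra and every $s<t$. The measure it provides extends to $\Sigma$, by placing the mass of each atom at one of its points. The finitely additive probabilities form a compact subset of $[0,1]^\Sigma$. So one of them, $\mu$, satisfies
\begin{equation}\label{eq:lower}
\mu(A)\geq t\quad\text{for all }A\in\M.
\end{equation}
By Lemma~\ref{lem:dual}, the same argument applies to $\LL$, with threshold $1-t$. Taking complements, we obtain a finitely additive probability $\mu'$ with
\begin{equation}\label{eq:upper}
\mu'(A)\leq t\quad\text{for all }A\notin\M.
\end{equation}

\medskip\noindent\emph{Step 3: the inequality \eqref{eq:lower} is strict.}
Let $A\in\M$. Apply \eqref{eq:robust} to each singleton $F$ and use the compactness of $[0,1]$. This covers $W$ by finitely many sets $N$ with $A\setminus N\in\M$. Since $\mu(A)\geq t>0$, one of them has $\mu(A\cap N)>0$. Then $\mu(A)>\mu(A\setminus N)\geq t$. The case $A=W$ shows that $t<1$.

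\medskip\noindent\emph{Step 4: there are partitions with cells of arbitrarily small measure.}
Fix $s\in(t,1)$ and $\eta>0$. Choose $p$ with $h_p(s)\geq1-\eta(1-s)$, and let $X$ be a cell of $P_p$. Condition on the event that $X$ is not chosen for $Y_s$. Then $Y_s\in\M$ with probability at least $1-\eta$, while $\mu(Y_s)$ has expectation $s(1-\mu(X))$. By \eqref{eq:lower},
\[
\mu(X)\leq1-(1-\eta)t/s.
\]
The bound tends to $0$ as $s\downarrow t$ and $\eta\downarrow0$.

\medskip\noindent\emph{Step 5: the two measures agree.}
By \eqref{eq:lower} and \eqref{eq:upper}, $\mu(B)<t$ implies $\mu'(B)\leq t$. Given $A$, apply Lemma~\ref{lem:comparison}, with $s=s'=t$, to the algebra generated by $A$ and a partition with cells of $\mu$-measure at most $a$. Letting $a\downarrow0$ gives $\mu(A)=\mu'(A)$. Step~3 and \eqref{eq:upper} now show that $\M=\{A:\mu(A)>t\}$.

\medskip\noindent\emph{Step 6: countable additivity.}
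Let $Z_j\downarrow\varnothing$, and let $a>0$. Arrange in a circle the cells of a partition whose cells have measure at most $a$. Form $q$ consecutive runs of cells $A_1,\ldots,A_q$, ending each as soon as its measure exceeds $t$. Then $t<\mu(A_i)\leq t+a$, and the runs cover $W$ because $qt\geq1$. By \ax{c}, all the sets $A_i\setminus Z_j$ belong to $\M$ when $j$ is large. Then $\mu(A_i\cap Z_j)<a$ for each $i$, so $\mu(Z_j)<qa$. Thus $\mu(Z_j)\to0$, and $\mu$ is countably additive. It is atomless by Step~4.

\medskip\noindent\emph{Step 7: uniqueness.}
Suppose that $(\mu_1,t_1)$ and $(\mu_2,t_2)$ both satisfy (2), with $t_2\leq t_1$. Then $\mu_1(B)<t_1$ implies $\mu_2(B)\leq t_1$, and the argument of Step~5 gives $\mu_1=\mu_2$. An atomless probability takes every value in $[0,1]$, so $t_1=t_2$.\qed

\subsection{Proof of Corollary~\ref{cor:half}}

Properness implies \ax{b}. By Theorem~\ref{thm:main}, it suffices to show that a frame as in (2) is proper and responsive exactly when $t=\frac12$.

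Its negligible sets are the null sets. Null sets are clearly negligible. If $\mu(N)>0$, choose $N'\subseteq N$ with $0<\mu(N')<1-t$, and a set $B$ disjoint from $N'$ with $\mu(B)=t$. Then $B\cup N'\in\M$ but $(B\cup N')\setminus N\notin\M$.

It follows that the frame is proper and responsive when $t=\frac12$. When $t<\frac12$, it is not proper. When $t>\frac12$, sets $A\subseteq B$ of measures $\frac12$ and $t$ violate responsiveness.\qed

\subsection{Proof of Theorem~\ref{thm:jury}}

We take $C=10^5$, so we may assume that $\eps<10^{-5}$. Call a probability measure on an algebra $\A$ \emph{good} if it gives mass at least $\frac12-\eps$ to every member of $\LL\cap\A$. If $A\notin\LL$, then $A^c\in\M\subseteq\LL$. So a good measure gives mass at most $\frac12+\eps$ to every set of $\A$ outside $\LL$.

A random set of density at most $\frac12-\eps$ lies in $\LL$ with probability at most $\eps$. By Lemma~\ref{lem:sampling} for the dual frame, every algebra with fewer than $1/\eps$ atoms has a good measure. We shall fit these measures together.

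\medskip\noindent\emph{Step 1: a reference partition.}
Choose $d$ with $2^d\leq1/(3\eps)<2^{d+1}$, and put $N=2^d-1$. Then $3N\eps<1$ and $1/(N-1)\leq7\eps$. Label the voters independently with uniformly random nonzero vectors of $\mathbb{F}_2^d$. Let $X_v$ be the set of voters with label $v$. For $u\neq0$, let $B_u$ be the union of the $X_v$ with $u\cdot v=0$. Each $B_u$ is a random set of density $\frac12-\frac1{2N}\leq\frac12-\eps$. Since $N\eps<1$, we can fix a labeling for which no $B_u$ belongs to $\LL$.

Let $\mu$ be good on an algebra containing all the cells $X_v$. Fix $v$, and average the inequalities $\mu(B_u)\leq\frac12+\eps$ over the nonzero $u$ with $u\cdot v=0$. The cell $X_v$ occurs in all these sets. Each other cell occurs in a proportion
\[
\frac{2^{d-2}-1}{2^{d-1}-1}=\frac12-\frac1{N-1}\geq\frac12-7\eps
\]
of them. Hence $\mu(X_v)+(1-\mu(X_v))(\frac12-7\eps)\leq\frac12+\eps$, and so $\mu(X_v)\leq16\eps$.

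Let $\mu'$ be another good measure on the same algebra. If $\mu(A)<\frac12-\eps$, then $A\notin\LL$, so $\mu'(A)\leq\frac12+\eps$. By Lemma~\ref{lem:comparison}, for all $A$ in the algebra,
\begin{equation}\label{eq:close}
|\mu(A)-\mu'(A)|\leq\frac{18\eps}{\frac12-17\eps}\leq40\eps.
\end{equation}

\medskip\noindent\emph{Step 2: a single measure.}
For each $A\subseteq W$, choose a good measure $\mu_A$ on the algebra generated by $A$ and the cells. Put $\nu(A)=\mu_A(A)$. If $A$ and $B$ are disjoint, then $A$, $B$, and the cells generate an algebra with at most $3N$ atoms. Take a good measure on it, and compare its restrictions with $\mu_A$, $\mu_B$, and $\mu_{A\cup B}$. By \eqref{eq:close},
\[
|\nu(A\cup B)-\nu(A)-\nu(B)|\leq120\eps.
\]
Theorem~\ref{kr} gives a nonnegative measure $\lambda$ within $10800\eps$ of $\nu$. Since $\nu(W)=1$, the probability $\mu=\lambda/\lambda(W)$ satisfies
\[
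\mu(A)\geq\frac{\frac12-10801\eps}{1+10800\eps}\geq\frac12-C\eps\qquad\text{for all }A\in\LL.
\]
The family $\LL$ includes $\M$ and contains the complement of every set outside $\M$. So the frame is $C\eps$-measurable.\qed

\subsection{Proof of Corollary~\ref{cor:shapley}}

Let $\eps=\min\{\gamma/C,\frac14\}$ and $n=|W|$. Add a tie-breaking voter $z$, by putting
\[
\M'=\M\cup\{A\cup\{z\}:A\in\LL\}.
\]
This frame is proper and has no ties. Reversing orderings shows that $\M$ and $\LL$ have the same indices. An old voter who is pivotal for $\M'$ in some ordering is pivotal for $\M$ or $\LL$ in the induced ordering of $W$. So her new index is at most $2\delta$.

The voter $z$ is pivotal only when her predecessors form a tie. Each ordering of $W$ has at most one tie among its initial segments, so the index of $z$ is at most $1/(n+1)$. This is at most $\delta$, since the old indices sum to $1$.

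If $\delta$ is small enough, Theorem~\ref{kalai} gives $h'(\frac12+\eps)\geq1-\eps/4$ for the new frame. The random set omits $z$ with probability at least $\frac14$. Hence $h(\frac12+\eps)\geq1-\eps$, and Theorem~\ref{thm:jury} applies to the original frame.\qed

\subsection{Proof of Theorem~\ref{thm:may}}

Implied constants depend only on $k$. By increasing $C_k$ and $r_k$, we may assume that $n$ is large in terms of $k$.

\medskip\noindent\emph{Step 1: margins.}
We have the following three facts.
\begin{itemize}
\item[\ax{m1}] Adding one voter raises the margin by $0$ or $1$.
\item[\ax{m2}] Adding $k$ new voters raises the margin by at least $1$.
\item[\ax{m3}] $m(A)+m(A^c)\in\{0,1\}$.
\end{itemize}
The first is immediate. For \ax{m2}, let $S\subseteq A^c$ have size $k$. If $A\notin\M$, take a smallest $Z$ with $A\cup Z\in\M$. Either $S$ meets $Z$, or $S$ can replace a member of $Z$. In both cases, fewer than $|Z|$ further voters bring $A\cup S$ into $\M$. If $A\in\M$, let $|Z|\leq m(A)$. Either $|Z\cap A|<m(A)$, or $Z\subseteq A$ and $S$ can replace the last member of $Z$ to be removed. In both cases, $(A\cup S)\setminus Z\in\M$.

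For \ax{m3}, ties have margin $0$, so suppose that $A\in\M$. If $A^c\cup Z\in\M$, then $A\setminus Z\notin\M$. This gives $m(A^c)\leq1-m(A)$. If $A\setminus Z\notin\M$, then $A^c\cup Z$ is in $\M$ or is a tie, so it needs at most one more voter. This gives $m(A^c)\geq-m(A)$.

By \ax{m1} and \ax{m2},
\begin{equation}\label{eq:growth}
m(B)-m(A)\geq\lfloor|B\setminus A|/k\rfloor-|A\setminus B|.
\end{equation}
With $B=A^c$ and \ax{m3}, this yields $m(A)\leq1+|A|-n/(2k)$. Call a set \emph{small} if it has at most $n/(3k)$ members. A small set $U$ has $m(U)\leq-2$ and $m(U^c)\geq2$. Adding the members of $U^c$ one at a time therefore gives:
\begin{itemize}
\item[\ax{m4}] If $U$ is small and $E\subseteq U$, then some $A$ has $A\cap U=E$ and $m(A)=0$.
\end{itemize}
We also need paths.
\begin{itemize}
\item[\ax{m5}] If $m(A),m(B)\in\{0,1\}$, one can pass from $A$ to $B$ through sets of margin $0$ or $1$, changing the members of $A\triangle B$ one at a time, each once.
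\end{itemize}
Indeed, if the current set is comparable with $B$ under inclusion, any remaining move will do. Otherwise, remove a voter when the margin is $1$, and add one when it is $0$.

\medskip\noindent\emph{Step 2: the use of exchange.}
Put $r_0=3k^2+6$. We claim that
\begin{equation}\label{eq:four}
A_1+A_2+A_3+A_4=2\quad\text{implies}\quad\min_im(A_i)\leq r_0.
\end{equation}
Choose $X$ with $m(X)=0$. As $Y$ runs along a path \ax{m5} from $X$ to $X^c$, the set $X\triangle Y$ grows from $\varnothing$ to $W$ one voter at a time. Stop when $m(X\triangle Y)=0$. Let $X_1,\ldots,X_4$ be the four cells determined by $X$ and $Y$. The six unions of two cells are $X$, $Y$, $X\triangle Y$, and their complements. All have margin in $\{-1,0,1\}$, so none is small.

For each voter $y$, let $P_y=\bigcup\{X_i:y\in A_i\}$, which is one of the six unions. Choose $S_y\subseteq P_y$ of size $k$ by dealing out the members of each union in cyclic order. If a union serves $n'$ voters $y$, each of its members is used at most $3k^2n'/n+1$ times. So no voter lies in more than $r_0$ of the sets $S_y$. Put
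\[
R=\{(x,y):x\in P_y\setminus S_y\}.
\]
By \ax{m2}, no column is in $\M$. By \ax{e}, some row is not in $\M$. But for $x\in X_i$, the row $R_x$ is $A_i$ with at most $r_0$ members removed. This proves \eqref{eq:four}.

\medskip\noindent\emph{Step 3: trades.}
We next show that
\begin{equation}\label{eq:trade}
\text{if }A+B=C+D\text{ and }A,B,C\text{ have margin }O(1),\text{ then so does }D.
\end{equation}
Suppose that $A_1+\cdots+A_4=2$ and $|m(A_i)|\leq r$ for $i\leq3$, with $r$ an integer. Put $b=k(r_0+r+1)$. If $m(A_4)>3b+r_0+r$, then \ax{m1} gives $|A_4\setminus A_i|>3b$ for $i\leq3$. Choose disjoint sets $S_i\subseteq A_4\setminus A_i$ of size $b$, and move $S_i$ from $A_4$ to $A_i$. The sum is still $2$, and all four margins now exceed $r_0$. This contradicts \eqref{eq:four}, so $m(A_4)\leq3b+r_0+r$. Apply this bound to $(A^c,B^c,C,D)$ and to $(A,B,C^c,D^c)$. With \ax{m3}, it gives \eqref{eq:trade}.

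Call a function $v:W\to\{-1,0,1\}$ \emph{$r$-neutral} if $v=B-A$ for sets with $|m(A)|,|m(B)|\leq r$. We say \emph{neutral} for $O(1)$-neutral. The following rules will be applied only a bounded number of times in succession, so the constants remain uniform.
\begin{itemize}
\item[\ax{n1}] If $v$ and $v'$ are neutral, their supports have small union, and $v+v'$ takes values in $\{-1,0,1\}$, then $v+v'$ is neutral.
\item[\ax{n2}] If $E,F$ are sets and $F-E$ is neutral, then $|E|\leq k|F|+O(1)$.
\end{itemize}
For \ax{n1}, the three numbers $0$, $v(w)$, and $v(w)+v'(w)$ differ pairwise by at most $1$ at each voter $w$. So \ax{m4} provides a set $C$ of margin $0$ such that $C+v$ and $C+v+v'$ are indicator functions. Two applications of \eqref{eq:trade} show that both have margin $O(1)$. Rule \ax{n2} follows from \eqref{eq:growth}. Negatives of neutral functions are neutral, so \ax{n2} also shows that a neutral function of constant sign has support of size $O(1)$.

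\medskip\noindent\emph{Step 4: measuring sets against a random list.}
Put $\ell=\lfloor n/(12k^2)\rfloor$, and call a set \emph{tiny} if it has at most $\ell$ members. For a list $\sigma$ of at least $k\ell$ distinct voters, let $I_j$ be the set of its first $j$ entries. The union of $I_{k\ell}$ with two tiny sets is small.

For tiny $E$, let $\tau(E,\sigma)$ be the least $j$ such that $I_j-E$ is $0$-neutral. This number exists and is at most $k|E|$. To see this, use \ax{m4} to find $A$ disjoint from $E\cup I_{k\ell}$ with $m(A\cup E)=0$. Then $-|E|\leq m(A)\leq0$, so $m(A\cup I_{k|E|})\geq0$. Hence $m(A\cup I_j)=0$ for some $j\leq k|E|$.

Let $\sigma$ be a uniformly random ordering of $W$, and put $\nu(E)=\mathbb{E}\,\tau(E,\sigma)$. Then $\nu\geq0$ and $\nu(\varnothing)=0$. We claim the following for tiny sets $E$ and $F$:
\begin{align}
\nu(E)&\geq|E|/k-O(1),\label{eq:nu1}\\
\nu(E)&=\nu(F)+O(1)&&\text{if }F-E\text{ is neutral},\label{eq:nu2}\\
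\nu(E\cup F)&=\nu(E)+\nu(F)+O(1)&&\text{if }E\cap F=\varnothing\text{ and }E\cup F\text{ is tiny}.\label{eq:nu3}
\end{align}
Rule \ax{n2} gives \eqref{eq:nu1}. For \eqref{eq:nu2}, two applications of \ax{n1} show that $I_{\tau(F,\sigma)}-I_{\tau(E,\sigma)}$ is neutral. It has constant sign, so the two lengths differ by $O(1)$.

For \eqref{eq:nu3}, put $T=\tau(E,\sigma)$. Delete the first $T$ entries of $\sigma$ to obtain $\sigma'$, and put $T'=\tau(F,\sigma')$. Then $T+T'\leq k\ell$, and both $I_T-E$ and $(I_{T+T'}-I_T)-F$ are neutral. By \ax{n1}, so is their sum $I_{T+T'}-(E\cup F)$. As before, it follows that $T+T'=\tau(E\cup F,\sigma)+O(1)$.

It remains to check that $\mathbb{E}\,T'=\nu(F)$. This is the familiar argument about the next card in a shuffled deck. The event $T=j$ depends only on the first $j$ entries of $\sigma$. So, given $T$ and the deleted entries, $\sigma'$ is a uniform ordering of the remaining voters. Its first $k\ell$ entries thus have the same distribution as its last $k\ell$ entries. These are the last $k\ell$ entries of $\sigma$, which form a uniform list of distinct voters. Hence $T'$ is distributed as $\tau(F,\sigma)$, proving \eqref{eq:nu3}.

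\medskip\noindent\emph{Step 5: the measure.}
Partition $W$ into $O(1)$ tiny blocks. Apply Theorem~\ref{kr} within each block, and add the resulting nonnegative measures. By \eqref{eq:nu3}, their sum $\lambda$ satisfies $\lambda(E)=\nu(E)+O(1)$ for every tiny $E$. By \eqref{eq:nu1}, $\lambda(W)\geq n/k-O(1)$.

Let $m(A)=0$. Cut a path \ax{m5} from $A$ to $A^c$ into $O(1)$ stretches of at most $\ell$ moves. Each stretch removes a tiny set $E$ and adds a tiny set $F$, where $F-E$ is $1$-neutral. By \eqref{eq:nu2}, $\lambda(A)=\lambda(A^c)+O(1)$. So the probability $\mu=\lambda/\lambda(W)$ satisfies $\mu(A)\leq\frac12+C_k/n$ for a suitable $C_k$. Every set outside $\M$ is included in a set of margin $0$, and every member of $\M$ has its complement outside $\M$. Hence the frame is $(C_k/n)$-measurable.

Finally, take an integer $r_k>3C_k$, and suppose that $m(A)>r_k$. Then $|A|>r_k$, and $\mu(A)\geq\frac13$ because $n$ is large. The $r_k$ heaviest members of $A$ thus have mass at least $r_k/(3n)$. Removing them leaves a member of $\M$, so
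\[
\mu(A)\geq\frac12-\frac{C_k}{n}+\frac{r_k}{3n}>\frac12.
\]
If $m(A)<-r_k$, then $m(A^c)>r_k$, and so $\mu(A)<\frac12$. These strict inequalities survive a small perturbation of $\mu$ to positive rational weights. The perturbed measure defines the required measurable frame.\qed

\subsection{Proof of Proposition~\ref{prop:chair}}

Fix $d\geq2$ with $2/d\leq\eta$. Let $V$ be the set of $d$-element subsets of $\{1,\ldots,N\}$. Each sequence $x_1<\cdots<x_{2d-1}$ determines an \emph{edge}, consisting of the $d$ windows $\{x_i,\ldots,x_{i+d-1}\}$ for $1\leq i\leq d$. A \emph{cover} is a subset of $V$ that meets every edge.

By Ramsey's theorem, we can choose $N$ so that every coloring of $V$ with $d+1$ colors has a monochromatic edge. The complement of a cover includes no edge. It follows that every cover includes an edge, and that any $d+1$ covers have a common member.

Let $W=V\cup\{z\}$. Put $A\in\M$ if $A\cap V$ is a cover, or if $A$ contains $z$ and includes an edge. For $z\in A$, we have $A\in\M$ exactly when $A$ includes an edge, that is, exactly when $A^c\notin\M$. So this is a Suppes frame without ties, and $\LL=\M$.

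Suppose that $R$ violates \ax{e}. Then so does the relation $R^*$ used for Lemma~\ref{lem:dual}, and so we may assume that $(z,z)\notin R$. The row $R_z$ is then a cover. The column $R^z$ is not a cover, so it misses some edge $T$. For $x\in T$, the row $R_x$ omits $z$, so it too is a cover. These $d+1$ covers have a common member $y$. Then $R^y\supseteq T\cup\{z\}$, and so $R^y\in\M$, a contradiction.

For the last assertion we borrow the ``closed syncmer'' rule of \citet{Edgar}. Rank $1,\ldots,N$ in a uniformly random order. Let $C$ be the set of $v\in V$ whose top-ranked element is $\min v$ or $\max v$. The top-ranked term of any sequence $x_1<\cdots<x_{2d-1}$ begins or ends one of its windows. So $C$ is always a cover, and $C\in\M$. Each voter lies in $C$ with probability at most $2/d$. For any probability measure $\mu$, some outcome therefore has $\mu(C)\leq2/d\leq\eta$.\qed

\end{document}
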